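# A Tight Power Law for Efficient Policy Optimization in Robust Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust constrained Markov decision process (RCMDP) asks for a policy that meets its cost budgets under every model near a nominal model $p_0$. Ganguly, Panaganti, Ghosh and Wierman analyze their algorithm RNPG under the assumption that every admissible model satisfies $\gamma p\le\beta p_0$, where $\gamma$ is the discount factor and $\beta<1$. We determine how much this assumption can deliver. Let $\theta=\ln(\beta/\gamma)/\ln(1/\gamma)$, and suppose that some policy keeps $K$ normalized worst-case costs below $b$. Unless P = NP, the smallest cost that can be guaranteed in polynomial time is
$$\Theta\big(\min\{Kb,\;b^{1/(1+\theta)}\}\big),$$
with absolute constants for $\gamma\ge1/2$. The optimal exponent $1/(1+\theta)$ is attained by ignoring the uncertainty, and neither mixtures nor bounded memory improve it. The exact exponent of RNPG is $1-\theta$, which is strictly worse and vanishes at $\beta=1$. This gives a counterexample to the published feasibility guarantee for RNPG, together with a tight replacement. For KL uncertainty sets, we show that the additive error of the nominal solution is optimal up to a constant, and that the largest feasible radius cannot be approximated within any factor.

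## 1 Introduction

Safety budgets are usually small. A controller may be allowed to fail with probability $b\ll1$, and this must remain true when the real system differs from the simulator. The RCMDP expresses this requirement as
$$\textbf{RCMDP objective:}\qquad \min_\pi J_0(\pi)\quad\text{s.t.}\quad J_i(\pi)\le b_i,\quad i=1,\dots,K,\tag{1}$$
where $J_i(\pi)\in[0,1]$ is the worst-case normalized value of the $i$-th cost.

Ganguly et al. [1] proposed the robust natural policy gradient (RNPG) method for (1). Under three assumptions, they state that it finds a feasible, $\epsilon$-suboptimal policy in $O(\epsilon^{-2})$ iterations. They leave lower bounds and weaker assumptions as open directions. Their one restriction on the uncertainty is the likelihood-ratio bound $\gamma p\le\beta p_0$.

Kitamura et al. [3] have since shown that RCMDP feasibility is NP-hard for general rectangular sets. That result does not restrict the strength of the adversary. Under the ratio bound, the adversary can increase a transition probability only by a factor below $1/\gamma$, which is about one percent when $\gamma=0.99$. This leaves the following question.

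> *When the model mismatch is this small and a feasible policy exists, how close to feasibility can an efficient algorithm get?*

| Method | Worst-case constraint cost of the output | Result |
|---|---|---|
| Solve the nominal problem | at most $2b^{1/(1+\theta)}$ | Proposition 3.1 |
| Robust planning for the average cost | at most $2Kb$ | Proposition 3.1 |
| Any polynomial-time method, if P ≠ NP | $\Omega(\min\{Kb,b^{1/(1+\theta)}\})$ | Theorem 4.1 |
| RNPG run arbitrarily long, $\beta<1$ | $\Theta_{\gamma,\beta}(b^{1-\theta})$ | Theorem 4.2 |
| RNPG run arbitrarily long, $\beta\ge1$ | at least $1/16$ | Theorem 4.2 |

*Table 1: Guarantees when some policy has all constraint costs at most $b$.*

**Our Contributions**

- We find the best polynomial-time guarantee up to an absolute constant, simultaneously in $b$, $K$, $\gamma$ and $\beta$. The lower bound holds under all three assumptions of [1]. As $\beta\uparrow1$, it becomes a square-root law.
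- We find the exact exponent of RNPG. In the worst case, RNPG is polynomially less safe than ignoring the uncertainty. The condition $\beta<1$ is exactly what it needs for its cost to vanish with $b$.
- For KL and $\chi^2$ balls of radius $\rho$, we show that the best additive error is $\Theta(\min\{1,\sqrt{\rho/(1-\gamma)}\})$. Hardness holds with one constraint, even when some policy is feasible at every radius.

### 1.1 Related Works

**CMDP:** Without uncertainty, (1) is a constrained MDP (CMDP) and is solved by a linear program [6]. Transferring a value from one model to a nearby one is the subject of simulation lemmas [11], and our bounds for the nominal solution are elementary results of this kind. Our contribution is that they cannot be beaten efficiently. Switching policy updates between the objective and the constraints appears in CRPO [18].

**Robust MDP:** With one cost and rectangular sets, dynamic programming finds an optimal stationary policy [7, 8]. The ratio bound was used in [9, 10]. Our upper bound for RNPG follows the statewise regret argument of [12], as adapted in [1, 10], with a different benchmark.

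**RCMDP:** An epigraph method was proposed in [2]. The closest work to ours is [3], which refutes the subgradient dominance property behind that method. Its Proposition 3.7 shows that minimizing the largest of several robust costs is NP-hard below the unnormalized error $\gamma^2/(2(2-\gamma))$, which is $O(1-\gamma)$ in our units. That statement has no dependence on the size of the uncertainty or on the budget, and no matching algorithm. Ganguly and Ghosh [4] show that Markov policies can be suboptimal. We quantify this loss in Section 5.

**Hardness for memoryless policies:** Using a shared state to force a consistent answer is a standard device. See [17] for partially observable MDPs, and [5] for a gap-3SAT reduction for subprocess-constrained MDPs. We use this device together with the PCP theorems [14, 15, 16]. The new ingredient is a pair of random draws that have the same nominal law but very different exposure to the adversary.

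## 2 Problem Formulation

**RCMDP:** An instance has finite state and action sets $\mathcal S$ and $\mathcal A$, an initial state $s_0$, a nominal kernel $p_0$, and costs $c_0,\dots,c_K:\mathcal S\times\mathcal A\to[0,1]$. The uncertainty set is $\mathbb P=\bigotimes_{s,a}\mathbb P_{s,a}$. Each $\mathbb P_{s,a}$ is compact, contains $p_0(\cdot|s,a)$, and admits polynomial-time linear optimization. We take $\gamma\in[1/2,1)$, write $H=1/(1-\gamma)$, and define
$$V_i^\pi(s)=\max_{P\in\mathbb P}\,(1-\gamma)\,\mathbb E^{\pi,P}_s\sum_{t\ge0}\gamma^tc_i(s_t,a_t),\qquad J_i(\pi)=V_i^\pi(s_0).$$
We write $J_i^{\rm nom}(\pi)$ for the value under $p_0$, so $J_i^{\rm nom}\le J_i$. For stationary $\pi$, the robust Bellman equations [7, 8] are
$$Q_i^\pi(s,a)=(1-\gamma)c_i(s,a)+\gamma\max_{p\in\mathbb P_{s,a}}\langle p,V_i^\pi\rangle,\qquad V_i^\pi(s)=\langle\pi(\cdot|s),Q_i^\pi(s,\cdot)\rangle.\tag{2}$$

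**Ratio sets:** Except when we discuss KL and $\chi^2$ balls, we assume that for some $\kappa\in(1,2]$,
$$\mathbb P_{s,a}\subseteq B_\kappa(s,a):=\{p\in\Delta(\mathcal S):p\le\kappa\,p_0(\cdot|s,a)\}.$$
Our lower bounds use the full set $B_\kappa(s,a)$ at every pair. Put
$$\beta=\gamma\kappa,\qquad\theta=\frac{\ln\kappa}{\ln(1/\gamma)},\qquad\text{so that}\qquad\kappa=\gamma^{-\theta},\quad\beta=\gamma^{1-\theta}.$$
We allow $\beta\ge1$. In hardness statements, the parameters $\gamma,\kappa,\rho,b,K$ are fixed rationals, and the MDP is the input.

**Learning Metric:** Let $\mathrm{Cost}(\pi)=\max_{1\le i\le K}J_i(\pi)$. We are promised a policy with $\mathrm{Cost}\le b$, where $b\in(0,1)$, and we measure the cost of the returned policy. Define
$$\Psi=\min\{Kb,\;b^{1/(1+\theta)}\}.$$

**Policy classes:** The algorithms below return stationary policies, as in [1]. Our lower bounds allow more. An *$M$-memory policy* first draws a random seed. At each step, it computes a message in $[M]=\{1,\dots,M\}$ from the seed and the entire history. Its action is then a function of the seed, the time, the current state and this message. The case $M=1$ already contains all randomized Markov policies and their mixtures.

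**Conventions:** An action *pays* a vector $x$ if it incurs the cost vector $x$ and moves to an absorbing state with the same cost vector. Its normalized value is then $x$. Unspecified costs are zero, and action sets are made equal by duplicating actions.

## 3 Efficient Approaches for RCMDPs

### 3.1 Two Baselines

The first baseline solves the nominal CMDP. The second solves the unconstrained robust MDP for the average of the $K$ constraint costs.

**Intuition:** In $t$ steps, the adversary can multiply the probability of an event by at most $\kappa^t$. The most dangerous event therefore has nominal probability $\kappa^{-t}$ and occurs at time $t$. It contributes $(\gamma/\kappa)^t$ to the nominal cost and $\gamma^t$ to the robust cost. If the former equals $b$, the latter equals $b^{1/(1+\theta)}$.

**Proposition 3.1.** *Every policy satisfies $J_i(\pi)\le2J_i^{\rm nom}(\pi)^{1/(1+\theta)}$ for all $i$. If some policy, possibly history dependent, has $\mathrm{Cost}\le b$, then one of the two baselines finds a stationary policy with $\mathrm{Cost}\le2\Psi$ in polynomial time.*

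The proof is in Appendix A.

### 3.2 Policy Optimization Algorithm

For parameters $\lambda\ge1$ and $\xi\ge0$, RNPG [1, Algorithm 1] works with the surrogate
$$\Phi(\pi)=\max\Big\{J_0(\pi)/\lambda,\ \max_{i\ge1}\,[J_i(\pi)-b_i+\xi]\Big\}.$$
It starts from the uniform policy $\pi_0$. At iteration $m$, it selects an index $i_m$ attaining the maximum in $\Phi(\pi_m)$ and sets
$$\pi_{m+1}(a|s)\propto\pi_m(a|s)\exp\big(-\alpha Q^{\pi_m}_{i_m}(s,a)\big),\tag{3}$$
with $Q_0/\lambda$ in place of $Q_0$. After $n$ iterations, it returns the iterate $\hat\pi\in\{\pi_0,\dots,\pi_{n-1}\}$ with the smallest $\Phi$. We give it exact robust evaluations. In our normalization, the step size prescribed in [1] is $\alpha=1/\sqrt{n|\mathcal S|}\le1$.

## 4 Theoretical Results

We first recall the three assumptions of [1].

**Assumption 1.** Some optimal policy satisfies all constraints with a positive margin.

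**Assumption 2.** The ratio bound holds with $\beta<1$, that is, $\theta<1$.

**Assumption 3.** A single policy minimizes $\max\{V_0^\pi(s)/\lambda,\max_{i\ge1}[V_i^\pi(s)-b_i]\}$ at every state $s$.

Our main result shows that Proposition 3.1 is optimal.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Fix $\gamma,\kappa,b,K$ and $M$, let $\mu_M=(2M)^{-C}$, and suppose that $\mu_M\Psi>b$. For instances with $c_0\equiv0$, it is NP-hard to distinguish between the following cases.*

- *Yes: some deterministic stationary policy has $\mathrm{Cost}\le b/8$.*
- *No: every $M$-memory policy has $\mathrm{Cost}\ge\mu_M\Psi$.*

The No case is witnessed by a constant number of explicit models, under which a returned stationary policy can be evaluated exactly. Hence no polynomial-time algorithm can guarantee a cost below $\mu_1\Psi$ unless P = NP. When $K\ge b^{-\theta/(1+\theta)}$, an algorithm that never looks at the uncertainty set is therefore optimal up to a constant.

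We next locate RNPG on this scale. For $\beta<1$, define the nominal cost with inflated discount
$$J_i^\beta(\pi)=(1-\gamma)\,\mathbb E^{\pi,p_0}\sum_{t\ge0}\beta^tc_i(s_t,a_t),$$
and let $\Phi^\beta$ be $\Phi$ with each $J_i$ replaced by $J_i^\beta$.

**Theorem 4.2.**

*(a) Under Assumption 2 alone, for every stationary $\pi^*$, the output of RNPG satisfies*
$$\Phi(\hat\pi)\le\Phi^\beta(\pi^*)+\epsilon_n,\qquad\epsilon_n=\frac1{1-\beta}\Big(\frac{\ln|\mathcal A|}{\alpha n}+\frac\alpha8\Big).$$
*In particular, if $c_0\equiv0$, all budgets equal $b$, and $\mathrm{Cost}(\pi^*)\le b$, then*
$$\mathrm{Cost}(\hat\pi)\le\frac{2(1-\gamma)}{1-\beta}\,b^{1-\theta}+\epsilon_n.$$

*(b) For all $\gamma,\kappa$ and $b$, there is an instance with $c_0\equiv0$, two constraints with budget $b$, and a stationary policy of cost below $b$, on which every iterate of RNPG satisfies*
$$\mathrm{Cost}(\pi_m)\ge\tfrac1{16}\,b^{\max\{1-\theta,\,0\}}.$$
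*This holds for every $\alpha\in(0,1]$, all $\lambda$ and $\xi$, and every tie-breaking rule.*

RNPG thus has an $O(\epsilon^{-2})$ iteration complexity with respect to the benchmark $\Phi^\beta$. Its exponent $1-\theta$ is strictly smaller than $1/(1+\theta)$. For $\gamma=0.99$ and $\beta=0.999$, the two exponents are about $0.10$ and $0.53$.

Assumptions 1 and 3 do not change either conclusion.

**Proposition 4.3.** *Consider an instance with $c_0\equiv0$ and a number $\zeta>0$. By prepending a deterministic path, halving the costs, and adding one constraint that every policy satisfies, one obtains an instance with the following properties.*

1. *All original values $J_i(\pi)$ and budgets $b_i$ are multiplied by a common factor $\eta\in(1/8,1/4]$.*
2. *If some stationary policy was feasible with margin $\zeta$, then Assumptions 1 and 3 hold.*
3. *On the original states, RNPG with step $\alpha$ makes updates of the form (3) with step $\alpha/2$. An update for the added constraint leaves the policy unchanged.*

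Consequently, when $\beta<1$, the lower bounds of Theorems 4.1 and 4.2 hold under all three assumptions, for $b<1/8$ and with constants divided by $8$.

Now take $b^\theta<1/16$ in Theorem 4.2(b) and apply Proposition 4.3. Every iterate then violates a constraint by a fixed positive amount, so Theorems 4.1 and 6.1 of [1] do not hold as stated. The gap is in the proof of [1, Lemma B.3], which uses $V_i^\pi\ge V_i^{\hat\pi^*}$ for the active index $i$, where $\hat\pi^*$ is the policy of Assumption 3. That assumption compares only the maxima over $i$.

### 4.1 Proof Outline

**Technical Challenge:** To match the exponent of Proposition 3.1, a reduction must convert all but a constant factor of the likelihood ratio $\kappa^t$ into cost. It cannot spend that ratio on searching for a violated clause. The same adversary must also be nearly harmless against the policy of a Yes instance.

**Fast and slow draws:** A *fast* draw picks a uniform label in $[N]$ in one step. The adversary can raise the probability of a label only to $\kappa/N$. A *slow* draw starts with all $N$ labels, lets each survive each of $T$ rounds with probability $1/\kappa$, and picks a uniform survivor. Its nominal law is also uniform. However, protecting one label costs the adversary a ratio of exactly $\kappa$ per round. When $N$ is of order $\kappa^T$, the protected label wins with constant probability.

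**Hiding the fast draw:** We present the policy with one fast label and several slow labels. It must choose one, and the constraint with that label is charged. The position of the fast label encodes an earlier answer in a Label Cover game. The nominal law of the labels reveals nothing about this position, so finding the fast label amounts to winning the game. Appendix B gives the proof.

**Trapping RNPG:** RNPG alternates between constraints, and it evaluates each under its own worst model. At a fair branching, the two models can each assign probability $\kappa/2$ to a different branch. The accumulated update then discounts the future by $\gamma\kappa=\beta$ instead of $\gamma$. It prefers paying about $\beta^T$ now to paying $1$ after $T$ steps, although the latter costs only $\gamma^T$. Appendix C gives the proof.

## 5 Discussions and Limitation

**Relaxing Assumption 2:** The tabular experiments in [1] are formulated with KL balls, which need not satisfy a ratio bound. For these sets we determine the best additive error. Consider two cases.

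- (i) Every $\mathbb P_{s,a}$ is the KL ball, or every $\mathbb P_{s,a}$ is the $\chi^2$ ball, of radius $\rho>0$. Put $G=\min\{1,\sqrt{\rho H}\}$.
- (ii) Every $\mathbb P_{s,a}$ equals $B_\kappa(s,a)$. Put $G=\min\{1,\theta\}$.

**Theorem 5.1.** *In both cases, if (1) is feasible, the nominal CMDP solution has suboptimality and violation at most $G$. For instances with two costs, it is NP-hard to distinguish between the following cases.*

- *Yes: under some deterministic stationary policy, both normalized discounted costs equal $1/32$ on every trajectory.*
- *No: every $1$-memory policy has $\max\{J_1,J_2\}\ge1/32+G/2304$.*

The proof is in Appendix E. Treating one of the two costs as the objective gives hardness with a single constraint.

In case (i), the constructed MDP does not depend on $\rho$. It is therefore NP-hard to distinguish two constraints that can be met at *every* radius from two that can be met at *no* positive radius. In particular, the largest feasible radius has no multiplicative approximation unless P = NP.

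**The cost of Markov policies:** In every instance of Appendix B, a policy that remembers the position of the fast label has cost at most $b/8$. Combining the No instances with Proposition 3.1 gives an unconditional result. Among instances where a history-dependent policy has cost at most $b$, the largest possible cost of the best Markov policy is $\Theta(\Psi)$. This gives the tight size of the suboptimality observed in [4].

**Limitations:** Our results concern the worst case, and the constants are not optimized. The reduction in Appendix B has a size factor that is constant for fixed $b,K,M$ but exponential in $\Psi/b$. We make no hardness claim for policies with unrestricted memory.

## 6 Conclusions and Future Works

Under a likelihood-ratio bound, efficient RCMDP algorithms can turn a budget $b$ into a guarantee of order $\min\{Kb,b^{1/(1+\theta)}\}$, and no better unless P = NP. RNPG attains the smaller exponent $1-\theta$. Stronger guarantees require more structure or more memory. The small-budget behavior for KL and $\chi^2$ balls of a common radius remains open, as does the exact constant in Theorem 5.1.

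## A Proof of Proposition 3.1

Under any policy and any $P\in\mathbb P$, a history with $t$ transitions has at most $\kappa^t$ times its nominal probability. For $x\in(0,1]$, let $T$ be the least nonnegative integer with $\gamma^T\le x$. Then $\kappa^t\le x^{-\theta}$ for $t<T$. Splitting the sum at $T$ gives
$$J_i(\pi)\le x^{-\theta}J_i^{\rm nom}(\pi)+x.$$
The first claim follows by taking $x=J_i^{\rm nom}(\pi)^{1/(1+\theta)}$, or by letting $x\downarrow0$ if the nominal cost is zero. When $\beta<1$, the same split and the bound $\beta^T\le x^{1-\theta}$ give
$$J_i^\beta(\pi)\le x^{-\theta}J_i^{\rm nom}(\pi)+\frac{1-\gamma}{1-\beta}\,x^{1-\theta},\tag{4}$$
which we use in Appendix C.

Now let $\mathrm{Cost}(\pi^*)\le b$. The nominal occupancy measure of $\pi^*$ is feasible for the nominal linear program [6]. Solving this program gives a stationary policy with nominal constraint costs at most $b$, and hence with $\mathrm{Cost}\le2b^{1/(1+\theta)}$.

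For the second baseline, let $\bar J$ be the robust value of the cost $K^{-1}\sum_{i=1}^Kc_i$. Then $\bar J(\pi^*)\le b$, and $J_i\le K\bar J$ for every $i\ge1$. Stationary policies are optimal for $\bar J$, and robust value iteration finds one that is $b$-suboptimal [7, 8]. Its cost is at most $2Kb$. ∎

## B Proof of Theorem 4.1

A *Label Cover* instance consists of a bipartite graph $(U,U',E)$, alphabets $\Sigma$ and $[R]$, and maps $\phi_e:\Sigma\to[R]$ for $e\in E$. Its value is the maximum, over $f:U\to\Sigma$ and $g:U'\to[R]$, of the fraction of edges $e=(u,v)$ with $g(v)=\phi_e(f(u))$.

**Lemma B.1 ([14, 15]).** *There is an absolute constant $C_0$ such that, for every $\delta\in(0,1/2)$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$, with fixed alphabets of size at most $\delta^{-C_0}$.*

**Parameters.** Take $\delta=1/(4M)$ and $\Lambda=\lceil\ln(4R)\rceil$. Since $R\le(4M)^{C_0}$, we can choose $C$ so that $\mu_M\le1/(128R\Lambda)$ for all $M$. Let $N=\lfloor\Psi/b\rfloor$. The hypothesis $\mu_M\Psi>b$ gives $\Lambda\le N\le K$.

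Let $T\ge0$ be the largest integer with $\kappa^T\le N/\Lambda$. Since $\kappa^T\le N\le b^{-\theta/(1+\theta)}$, we have $\gamma^T\ge b^{1/(1+\theta)}\ge bN$. Therefore
$$w:=\frac{bN}{8\kappa\gamma^{T+3}}\le1.$$

**Construction.** The nominal model has five stages.

1. From $s_0$, move to the endpoint $u\in U$ of a uniformly random edge.
2. At $u$, the policy chooses $x\in\Sigma$. A uniformly random edge $e=(u,v)$ at $u$ is drawn. The next state is $(v,j,Z_0,0)$, where $j=\phi_e(x)$ and $Z_0=[R]\times[N]$.
3. From $(v,j,Z_t,t)$ with $t<T$, move to $(v,j,Z_{t+1},t+1)$, where $Z_{t+1}$ keeps each element of $Z_t$ independently with probability $1/\kappa$.
4. From $(v,j,Z_T,T)$, draw labels $\ell_1,\dots,\ell_R$ independently and move to the state $(v,\ell)$. The label $\ell_j$ is uniform on $[N]$. For $r\ne j$, the label $\ell_r$ is uniform on the row $\{i:(r,i)\in Z_T\}$, or on $[N]$ if this row is empty.
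5. At $(v,\ell)$, the policy chooses a slot $r^*\in[R]$. This action pays $w$ in the constraint with index $Y=\ell_{r^*}$, and zero in all others.

The state in stage 5 contains neither $j$ nor $Z_T$. The construction has polynomial size, because $R$, $N$ and $T$ are constants. Stage 5 occurs at time $T+3$, so
$$J_i(\pi)=w\gamma^{T+3}\max_{P\in\mathbb P}\Pr\nolimits^{\pi,P}[Y=i]=\frac{bN}{8\kappa}\max_{P\in\mathbb P}\Pr\nolimits^{\pi,P}[Y=i].\tag{5}$$

**Yes case.** Let $f$ and $g$ satisfy every edge. Play $f(u)$ at $u$, and play $g(v)$ at $(v,\ell)$. Admissible models do not enlarge supports, so $r^*=j$ on every trajectory and $Y=\ell_j$. This label is drawn in a single transition. It therefore equals $i$ with probability at most $\kappa/N$ under every admissible model. By (5), $\mathrm{Cost}\le b/8$.

**No case.** Fix an $M$-memory policy, and write $\Pr_0$ and $\mathbb E_0$ for the nominal law.

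*Step 1: the policy rarely finds the fast slot.* Condition on the seed. The action at $u$ is then a function $f(u)$. The action in stage 5 has the form $g(v,\ell,m)$, where the message $m\in[M]$ may depend on the whole history.

Given $e$ and $x$, the rows of $Z_T$ are independent, and the law of each row is invariant under permutations of $[N]$. Hence $\ell$ is uniform on $[N]^R$ and independent of $e$. For each fixed $\ell$ and $m$, the functions $f$ and $g(\cdot,\ell,m)$ satisfy at most a $\delta$ fraction of the edges. A union bound over messages gives
$$\Pr\nolimits_0[r^*=j]\le\sum_{m=1}^M\Pr\nolimits_0\big[g(v,\ell,m)=\phi_e(f(u))\big]\le M\delta=\tfrac14.$$
The bound persists after averaging over the seed.

*Step 2: the chosen label is usually a survivor.* Some row of $Z_T$ is empty with probability at most
$$R(1-\kappa^{-T})^N\le Re^{-\Lambda}\le\tfrac14.$$
If $r^*\ne j$ and no row is empty, then $(r^*,Y)\in Z_T$. Thus
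$$\Pr\nolimits_0[(r^*,Y)\in Z_T]\ge\tfrac12.\tag{6}$$

*Step 3: change of measure.* For $(r,i)\in[R]\times[N]$, define a model $P^{r,i}$ as follows. At every stage-3 state whose set contains $(r,i)$, condition the transition on the survival of $(r,i)$. Leave all other transitions nominal.

Each modified transition has likelihood ratio $\kappa$ or $0$, so $P^{r,i}\in\mathbb P$. Under any policy, the likelihood ratio of a whole trajectory is $\kappa^T\mathbf 1\{(r,i)\in Z_T\}$. By (6),
$$\sum_{r,i}\Pr\nolimits^{\pi,P^{r,i}}[Y=i]=\kappa^T\,\mathbb E_0\big|\{r:(r,Y)\in Z_T\}\big|\ge\frac{\kappa^T}2.$$
One of these $RN$ terms is at least $\kappa^T/(2RN)$. The maximality of $T$ and $\kappa\le2$ give $\kappa^{T-1}\ge N/(4\Lambda)$. By (5),
$$\mathrm{Cost}(\pi)\ge\frac{b\,\kappa^{T-1}}{16R}\ge\frac{bN}{64R\Lambda}\ge\frac{\Psi}{128R\Lambda}\ge\mu_M\Psi.\qquad∎$$

## C Proof of Theorem 4.2

### C.1 Upper bound

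Replace $c_0$ by $c_0/\lambda$. Then $\Phi=\max_{i\ge0}(J_i-d_i)$, with $d_0=0$ and $d_i=b_i-\xi$ for $i\ge1$. At iteration $m$, abbreviate $V=V_{i_m}^{\pi_m}$ and $Q=Q_{i_m}^{\pi_m}$, and let
$$A_m(s)=\langle Q(s,\cdot),\pi_m(\cdot|s)-\pi^*(\cdot|s)\rangle.$$
Since $V\ge0$ and $\gamma p\le\beta p_0$, equation (2) gives
$$V(s)\le A_m(s)+\sum_a\pi^*(a|s)\Big[(1-\gamma)c_{i_m}(s,a)+\beta\langle p_0(\cdot|s,a),V\rangle\Big].$$
Iterating this inequality, and using $\beta<1$, we obtain
$$J_{i_m}(\pi_m)\le J_{i_m}^\beta(\pi^*)+\sum_s\nu(s)A_m(s),\qquad\nu(s)=\sum_{t\ge0}\beta^t\Pr\nolimits^{\pi^*,p_0}[s_t=s].$$
Subtracting $d_{i_m}$ yields $\Phi(\pi_m)\le\Phi^\beta(\pi^*)+\sum_s\nu(s)A_m(s)$. The measure $\nu$ has mass $1/(1-\beta)$ and does not depend on $m$.

At each state, (3) is the exponential weights algorithm with losses in $[0,1]$. Its regret bound [13, Theorem 2.2] is
$$\sum_{m<n}A_m(s)\le\frac{\ln|\mathcal A|}{\alpha}+\frac{\alpha n}8.$$
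Averaging over $m$ proves the first claim.

If $c_0\equiv0$ and all budgets equal $b$, the first claim gives
$$\mathrm{Cost}(\hat\pi)\le\max\{b,\ \max_iJ_i^\beta(\pi^*)\}+\epsilon_n.$$
Apply (4) with $x=b$, and use $(1-\gamma)/(1-\beta)\ge1$. ∎

### C.2 Lower bound

**Parameters.** Let $\bar\beta=\min\{\beta,1\}$, and let $T\ge1$ be the least integer with $\gamma^T<b$. Then $\gamma^T\ge b/2$, so
$$\bar\beta^T\ge\tfrac12\,b^{\max\{1-\theta,0\}}.\tag{7}$$
Set
$$\varepsilon=\frac{\bar\beta^{2T}}{16T},\qquad L=\lceil3/\varepsilon\rceil,\qquad w_t=\tfrac12\big(\bar\beta(1-\varepsilon)\big)^{T-t}\quad(0\le t\le T).$$
Bernoulli's inequality gives $w_0\ge\bar\beta^T/4$, and hence $\varepsilon\le w_0^2$. Also $\varepsilon\le1/16$ and $w_t\le1/2$.

**Construction.** Level $0$ is the state $s_0$. Each level $t\in[T]$ has two states, $(t,1)$ and $(t,2)$. Let $e_1,e_2$ be the unit cost vectors. There are $2L+1$ actions.

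- Each state at a level $t<T$ has one *go* action. It costs nothing and moves, nominally, to a uniform state of level $t+1$.
- A *stop of type $k$* at level $t$ pays $2w_te_k$. The state $s_0$ has $L$ stops of each type. For $0<t<T$, the state $(t,k)$ has $2L$ stops of type $k$.
- At $(T,k)$, every action is a stop of type $k$.

The policy that always goes has cost at most $\gamma^T<b$.

**The invariant.** An iteration that selects the zero objective leaves the policy unchanged, so we discard such iterations. Every other iteration selects an index $i_m\in\{1,2\}$ maximizing $J_i(\pi_m)$. Let $D_n$ be the number of $m<n$ with $i_m=1$, minus the number with $i_m=2$. We prove by induction on $n$ that
$$\alpha|D_n|\le2,\qquad\pi_n(\mathrm{go}|s)\le\varepsilon\ \text{ at all levels below }T.\tag{8}$$
Both statements hold for $n=0$. Assume that they hold up to $n$.

*Step 1: the two indices stay balanced.* Let $x_k$ be the total probability of the stops of type $k$ at $s_0$ under $\pi_n$. By (3), $x_1/x_2=\exp(-2\alpha w_0D_n)$, and by (8), $x_1+x_2\ge15/16$. Since all $Q$-values lie in $[0,1]$,
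$$J_1(\pi_n)-J_2(\pi_n)\le2w_0(x_1-x_2)+\varepsilon=-2w_0(x_1+x_2)\tanh(\alpha w_0D_n)+\varepsilon.$$
If $\alpha D_n\ge1$, then $\tanh(\alpha w_0D_n)\ge\tanh w_0\ge0.9\,w_0$. The right side is then at most $-1.6\,w_0^2+\varepsilon<0$, so $i_n=2$ and $|D_{n+1}|<|D_n|$. The case $\alpha D_n\le-1$ is symmetric. In the remaining case, $\alpha|D_{n+1}|\le1+\alpha\le2$.

*Step 2: going looks expensive under both constraints.* Let $s$ be at a level $t<T$, let $m\le n$, and let $i\in\{1,2\}$. The adversary may assign probability $\kappa/2$ to the state $(t+1,i)$. There, $\pi_m$ stops with probability at least $1-\varepsilon$. Hence
$$Q_i^{\pi_m}(s,\mathrm{go})\ge\gamma\cdot\frac\kappa2\cdot(1-\varepsilon)\,2w_{t+1}\ge w_t.$$

*Step 3: the probability of going stays small.* Let $a$ be a stop of type $k$ at $s$. By (3) and Steps 1 and 2,
$$\frac{\pi_{n+1}(\mathrm{go}|s)}{\pi_{n+1}(a|s)}\le\exp\Big(\alpha w_t\sum_{m\le n}\big(2\cdot\mathbf 1\{i_m=k\}-1\big)\Big)\le\exp(\alpha w_t|D_{n+1}|)\le e.$$
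At least $L$ actions have the same probability as $a$. Therefore $\pi_{n+1}(\mathrm{go}|s)\le e/L\le\varepsilon$, which completes the induction.

**Conclusion.** Every iterate satisfies
$$\mathrm{Cost}(\pi_n)\ge\tfrac12\big(J_1(\pi_n)+J_2(\pi_n)\big)\ge(1-\varepsilon)w_0\ge\bar\beta^T/8.$$
The claim follows from (7). ∎

## D Proof of Proposition 4.3

Let $d$ be the least integer with $\gamma^d\le1/2$, and put $\eta=\gamma^d/2\in(1/8,1/4]$. Prepend a deterministic zero-cost path $z_0\to\dots\to z_{d-1}\to s_0$, and start at $z_0$. Halve the original costs, and replace each $b_i$ by $\eta b_i$. Add a constraint whose cost is $1$ at every original state and $0$ on the path, with budget $\gamma^d+\eta\zeta$.

Property 1 is immediate. The added constraint has value $\gamma^d$ under every policy, and its $Q$-function does not depend on the action. The original $Q$-functions are halved on the original states. This proves property 3.

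For property 2, suppose that $J_i(\pi^*)\le b_i-\zeta$ for all $i\in[K]$ in the original instance. In the new instance, $\pi^*$ is feasible with margin $\eta\zeta$. It is optimal because $c_0\equiv0$, so Assumption 1 holds.

Call the value of a constraint at a state, minus its budget, its *excess*. We show that under $\pi^*$ the added constraint has the largest excess at every state.

- At an original state, its excess is $1-\gamma^d-\eta\zeta\ge\frac12-\eta b_i$, because $b_i\ge\zeta$. This dominates the excess of constraint $i$, whose values are at most $1/2$.
- At $z_t$, its excess is $\gamma^{d-t}-\gamma^d-\eta\zeta$. In terms of the original values, the excess of constraint $i$ is
$$\tfrac12(\gamma^{d-t}-\gamma^d)J_i(\pi^*)+\eta\big(J_i(\pi^*)-b_i\big),$$
which is no larger.

At each state, $\pi^*$ therefore attains the maximum of $0$ and the excess of the added constraint. This quantity does not depend on the policy, and it is a lower bound for the expression in Assumption 3. Hence Assumption 3 holds. ∎

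## E Proof of Theorem 5.1

**Upper bound.** It suffices to show that $J_i\le J_i^{\rm nom}+G$ for every policy, because every robustly feasible policy is nominally feasible and $J_0^{\rm nom}\le J_0$.

In case (i), we use $\mathrm{KL}\le\chi^2$. By the chain rule, the law of the first $t$ transitions has KL divergence at most $\rho t$ from the nominal law. The inequalities of Pinsker and Jensen give
$$J_i-J_i^{\rm nom}\le(1-\gamma)\sum_t\gamma^t\sqrt{\rho t/2}\le\sqrt{\rho H/2}.$$

In case (ii), the total variation distance after $t$ transitions is at most $1-\kappa^{-t}\le\theta t\ln(1/\gamma)$. Thus
$$J_i-J_i^{\rm nom}\le\theta\,\frac{\gamma\ln(1/\gamma)}{1-\gamma}\le\theta.$$
In both cases, the difference is also at most $1$.

**A slow coin.** Let $T=2k+1$ be the least odd integer with $T\ge H/2$. We build a $T$-step chain that ends in heads or tails, together with two admissible models whose probabilities of heads satisfy
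$$q_+-q_-\ge G/4.\tag{9}$$

In case (i), toss $T$ fair bits, keep their count in the state, and take the majority. Let $\varepsilon=\frac12\min\{\sqrt\rho,T^{-1/2}\}$. A bit with mean $\frac12\pm\varepsilon$ has $\chi^2$ divergence $4\varepsilon^2\le\rho$ from a fair bit, so it is admissible for both kinds of ball. Let $F(p)$ be the probability of heads when the bits have mean $p$. For $|p-\frac12|\le\varepsilon$,
$$F'(p)=T\binom{2k}k\big(p(1-p)\big)^k\ge\frac{T}{\sqrt{4k+1}}\,(1-4\varepsilon^2)^k\ge\frac{\sqrt T}{2\sqrt2}.$$
Here we used $\binom{2k}k\ge4^k/\sqrt{4k+1}$ and $4\varepsilon^2k\le1/2$. Hence $q_\pm=F(\frac12\pm\varepsilon)$ satisfy $q_+-q_-\ge\min\{\sqrt{\rho T},1\}/(2\sqrt2)\ge G/4$.

In case (ii), a token survives each of $T$ steps with probability $1/\kappa$, and heads means that it survives all of them. Protecting the token gives $q_+=1$. The nominal model gives $q_-=\gamma^{\theta T}\le e^{-\theta/2}$. Again (9) holds.

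**Construction.** By [16], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least $1/9$ of the clauses. Write a literal as $(v,\sigma)$, where $\sigma\in\{0,1\}$ is the value of the variable $v$ that satisfies it.

Let $w=1/32$, $h=w/(\gamma^2-\gamma^{T+2})$ and $h'=w/\gamma^{T+2}$. We have $\frac12\le\gamma^{H/2}\le e^{-1/2}$ and $H/2\le T<H/2+2$. Together with $\gamma\ge1/2$, these give $h,h'\le1$. The nominal model is as follows.

1. From $s_0$, move to a uniformly random clause.
2. The policy chooses a literal $(v,\sigma)$ of that clause.
3. At times $2,\dots,T+1$, run the slow coin in states that remember $(v,\sigma)$. Each step has cost vector $h(1-\sigma,\sigma)$.
4. On tails, move to a state that pays $h'(\sigma,1-\sigma)$. On heads, move to the state $v$, which does not remember $\sigma$. There the policy chooses $y\in\{0,1\}$ and pays $h'(y,1-y)$.

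The two normalized discounted costs of a trajectory are
$$w+w(y-\sigma)\mathbf 1\{\text{heads}\}\qquad\text{and}\qquad w-w(y-\sigma)\mathbf 1\{\text{heads}\}.\tag{10}$$

**Yes case.** Play a satisfying assignment at the variable states, and a true literal at each clause. Then $y=\sigma$ whenever heads occurs. Both costs in (10) equal $w$ on every trajectory of the nominal support, and none of the uncertainty sets enlarges that support.

**No case.** Let $P^1$ use the coin model $q_+$ when $\sigma=0$ and the model $q_-$ when $\sigma=1$. Let $P^2$ do the reverse. All other transitions are nominal.

Fix a $1$-memory policy and condition on its seed. The policy then specifies one literal per clause and an assignment of the variables. Given a clause, consider the sum of the expected first cost under $P^1$ and the expected second cost under $P^2$. By (10), this sum is $2w$ if the chosen literal is true, and $2w+w(q_+-q_-)$ if it is false. The latter occurs for at least $1/9$ of the clauses. Averaging over clauses and seeds, and using (9),
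$$J_1+J_2\ge2w+\frac{wG}{36}.$$
Therefore $\max\{J_1,J_2\}\ge1/32+G/2304$. ∎
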